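\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\par\noindent\emph{Proof.} }{\hfill$\blacktriangleleft$\par\medskip}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\bi}{bi}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\Wone}{\textsf{W[1]}}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}

\title{A Complexity Dichotomy for Fair and Efficient Delivery\\ on Pruning-Closed Classes of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delivery orders placed on a tree are to be divided among identical agents who start from a common hub. Finding a minimax share (MMS) allocation is \NP-hard on some very simple families of trees and tractable on others. We locate the boundary for every class of trees with positive integer edge weights that is closed under deleting leaves, bypassing orders with a single child, and decreasing weights. This includes all classes of unweighted trees closed under topological minors. The boundary is given by the \emph{branch index}, the largest $k$ such that the tree has $k$ disjoint branches of weight at least $k$. If the index is bounded on the class, then a leximin allocation, which is MMS, Pareto optimal, and non-wasteful, can be found in polynomial time for any number of agents. Otherwise, computing the minimax share is \NP-hard, and \Wone-hard with respect to the number of agents. Unless $\FPT=\Wone$, the degree of the polynomial must depend on the class, for two separate reasons. The problem is \Wone-hard with respect to $\tau$ on $\tau$ unweighted caterpillars joined at the hub, and with respect to $p$ on one unweighted path with pendant paths of length at most $p$.
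\end{abstract}

\section{Introduction}

A team of couriers leaves a depot, serves a set of addresses, and returns. If the couriers are volunteers or draw a fixed salary, a long trip cannot be compensated with money, and the work itself has to be divided fairly. Hosseini, Narang, and W\k{a}s~\cite{HNW} model the road network as a tree rooted at a \emph{hub}, with an order at every other vertex. An allocation of the orders satisfies \emph{minimax share} (MMS) if its longest trip is as short as possible.

How hard it is to find such an allocation depends on the shape of the tree. The problem is \NP-hard on unweighted spiders~\cite{HNW}. Hosseini and Schierreich~\cite{HS} showed that it is also \NP-hard on weighted stars and on unweighted trees of depth two. On the positive side, they gave algorithms for trees with few leaves, for unweighted trees with few inner vertices or a small $3$-path vertex cover, and for unweighted caterpillars. These algorithms use three different methods: dynamic programming over subsets, integer programming, and a greedy rule.

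We ask what the tractable families have in common, and whether the list can be completed. That is, \emph{which classes of road networks allow a fair and efficient allocation to be computed in polynomial time?}

\subsection{Our Contribution}

We answer this question for all classes of trees that are closed under \emph{pruning}: deleting a leaf, bypassing an order with a single child, or decreasing an edge weight. Throughout, weights are positive integers, the agents are identical, and their number is part of the input. The \emph{branch index} of a tree is the largest $k$ for which it has $k$ disjoint branches of weight at least $k$ each.

\paragraph{An Algorithm for Bounded Branch Index.}
On trees with $m$ orders and branch index $\eta$, we compute a leximin allocation in time $m^{\Oh{\eta^4}}$, up to a factor polynomial in the input size (Theorem~\ref{thm:alg}). The same holds for an MMS allocation of minimum total cost. Both allocations are Pareto optimal. Each tractable family listed above has bounded index, so on all of them we obtain MMS together with Pareto optimality, a strengthening suggested in the conclusion of~\cite{HS}. The algorithm also covers new families, such as any fixed number of unweighted caterpillars joined at the hub, or an arbitrarily weighted path with side branches of bounded weight. It rests on an exchange lemma: in a Pareto optimal allocation, the agents can be ranked so that, away from the junctions of the main roads, the order of their turning points on every main road agrees with the ranking.

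\paragraph{The Dichotomy.}
Every pruning-closed class of unbounded index contains one of nine explicit families, three of which are the known hard families. On each of the nine, computing the minimax share is \NP-hard, and \Wone-hard with respect to the number of agents. Hence, if $\textsf{P}\neq\NP$, a pruning-closed class is tractable exactly when its branch index is bounded (Theorem~\ref{thm:dichotomy}). For unweighted classes, the same boundary applies to finding an allocation that is Pareto optimal and envy-free up to one order (Corollary~\ref{cor:ef1}).

\paragraph{The Degree of the Polynomial.}
A tree of small index consists of a trunk with few leaves to which light twigs are attached. Unless $\FPT=\Wone$, the exponent must depend both on the number of trunk leaves and on the weight of the twigs. First, the problem is \Wone-hard with respect to $\tau$ on $\tau$ unweighted caterpillars joined at the hub (Theorem~\ref{thm:bouquet}). This is in contrast to $\tau$ paths or $\tau$ stars, where it is fixed-parameter tractable by~\cite{HS}. On these trees our algorithm has exponent $\Oh{\tau}$, which is optimal up to a logarithmic factor under the Exponential Time Hypothesis (ETH). Second, the problem is \Wone-hard with respect to $p$ on a single unweighted path with pendant paths of length at most $p$ (Theorem~\ref{thm:hairs}).

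\subsection{Related Work}

The closest works are~\cite{HNW,HS}. Besides the results above, the former gives a polynomial-time algorithm for MMS and Pareto optimal allocations on unweighted trees with a fixed number of agents. The latter introduces non-wastefulness and proves \Wone-hardness with respect to the number of agents on spiders. Our Lemma~\ref{lem:combhard} extends their reductions. The fixed-parameter algorithms of~\cite{HS} have better running-time bounds than ours on their respective families. Some of them also allow few distinct but large weights, a restriction that is not closed under pruning and that we do not treat.

In operations research, computing the minimax share is known as min-max routing on a tree, or as covering a tree by rooted subtrees~\cite{AB}. It admits an approximation scheme~\cite{BP} and is fixed-parameter tractable with respect to the optimal value~\cite{CM}. A version on general graphs has been studied with vertex cover as the parameter~\cite{GSZ}. We are not aware of an earlier classification of the tractable classes of trees.

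Several of our tools have precedents. Shifting work around a cycle of routes goes back to Dror and Trudeau~\cite{DT} for divisible demands, and cyclic exchanges of single orders appear in~\cite{HNW}. In our setting the exchanged objects are indivisible and have different weights, so the exchange has to pay for its rounding errors. When the trunk is a path and the twigs are paths, the problem is essentially bin packing with fragile objects~\cite{BLS}. Finally, testing equality by a strictly convex code is Behrend's idea~\cite{Behrend}, and non-averaging sets were used for parameterized reductions in~\cite{JKMS}.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $[k]_0=[k]\cup\{0\}$. For parameterized complexity and the ETH, see~\cite{Cygan}.

\paragraph{Topologies and Routes.}
A \emph{topology} is a tree $G=(V,E,\omega)$ rooted at a \emph{hub} $h$, with positive integer edge weights $\omega$ given in binary. It is \emph{unweighted} if all weights are one. The vertices other than $h$ are the \emph{orders}. We denote their number by $m$ and assume $m\ge2$ in running times. A \emph{leaf} is an order without children. Two vertices are \emph{incomparable} if neither is an ancestor of the other. A \emph{route} is a subtree $T$ containing $h$, and $\omega(T)$ is its total edge weight.

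\paragraph{Allocations.}
An instance $\mathcal I$ consists of a topology and a set $[n]$ of agents. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ partitions the orders into possibly empty bundles, and agent $i$ \emph{services} the orders in $\pi_i$. The \emph{route of agent $i$} is the smallest route containing $\pi_i$. Its weight is $\cost(\pi_i)$.

\paragraph{Fairness.}
The \emph{MMS-share} of $\mathcal I$ is $\min_\pi\max_i\cost(\pi_i)$, and an allocation attaining it is \emph{MMS}. In the problem \textsc{MMS-Share}, we are given $\mathcal I$ and an integer $q$ and ask whether the MMS-share is at most $q$. An allocation is \emph{leximin} if its vector of costs, sorted non-increasingly, is lexicographically smallest. It is \emph{envy-free up to one order} (EF1) if, for all $i,j$ with $\pi_i\ne\emptyset$, some $v\in\pi_i$ satisfies $\cost(\pi_i\setminus\{v\})\le\cost(\pi_j)$.

\paragraph{Efficiency.}
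An allocation is \emph{Pareto optimal} (PO) if no allocation lowers the cost of some agent without raising the cost of another. It is \emph{non-wasteful}~\cite{HS} if every agent who services an order $v$ also services a leaf in the subtree rooted at $v$. A \emph{cheapest MMS allocation} is an MMS allocation that minimizes the sum of the costs. Leximin allocations and cheapest MMS allocations are both MMS and PO.

\medskip
It is convenient to work with \emph{covers}, that is, tuples $(T_1,\dots,T_n)$ of routes whose union is $G$. The routes of an allocation form a cover. The following facts are essentially from~\cite{HS}.

\begin{lemma}\label{lem:cover}
Given a cover $(T_1,\dots,T_n)$, one can find in polynomial time a non-wasteful allocation $\pi$ with $\cost(\pi_i)\le\omega(T_i)$ for all $i$. Moreover, every PO allocation is non-wasteful.
\end{lemma}
\begin{proof}
Give each leaf to an agent whose route contains it, and each other order to the owner of some leaf below it. This proves the first statement. For the second, apply this rule to an allocation while keeping the owners of the leaves. No cost rises, and an agent who serviced an order $v$ but no leaf below it stops visiting $v$ and is strictly better off.
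\end{proof}

\section{The Branch Index}

The \emph{branch} at an order $v$ consists of the subtree rooted at $v$ and the edge from $v$ to its parent, which is the \emph{top edge} of the branch. Branches at incomparable orders are called \emph{disjoint}. Our parameter is formed in the manner of Hirsch's $h$-index.

\begin{definition}
The \emph{branch index} $\bi(G)$ is the largest $k$ such that $G$ has $k$ pairwise disjoint branches, each of weight at least $k$.
\end{definition}

The index is at most the number of leaves. Suppose that $G$ is unweighted. A branch of weight at least two starts at an inner vertex, and the orders of a branch of weight at least three contain a path on three vertices. Hence $\bi(G)\le\max\{1,k\}$ if $G$ has $k$ inner vertices, and $\bi(G)\le\max\{2,k\}$ if some $k$ vertices meet all paths on three vertices. Among any three vertices of a path, two are comparable, so unweighted caterpillars have index at most two.

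For the algorithm, we separate the two roles that $k$ plays in the definition.

\begin{definition}
Let $R$ be a route. A \emph{twig} of $R$ is the branch at an order outside $R$ whose parent lies in $R$. The twig is \emph{attached} at this parent. For integers $\tau,p\ge1$, we call $R$ a \emph{$(\tau,p)$-trunk} if $R$ has at most $\tau$ leaves and all its twigs have weight at most $p$.
\end{definition}

The weights of the trunk edges and the number of twigs are not restricted.

\begin{lemma}\label{lem:trunk}
If $\bi(G)\le\eta$, then $G$ has an $(\eta,\eta)$-trunk. If $G$ has a $(\tau,p)$-trunk, then $\bi(G)\le\max\{\tau,p\}$, and such a trunk can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $R_p$ be the route formed by $h$ and all orders whose branch has weight more than $p$. The branches at the leaves of $R_\eta$ are disjoint and weigh at least $\eta+1$, so there are at most $\eta$ of them if $\bi(G)\le\eta$. Every $(\tau,p)$-trunk contains $R_p$ and has at most $\tau$ pairwise incomparable orders. Thus, if one exists, $R_p$ is one as well, and there are at most $\tau$ disjoint branches of weight more than $p$.
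\end{proof}

\section{Topologies of Bounded Branch Index}

In this section, we fix a $(\tau,p)$-trunk $R$. A \emph{piece} of a twig is a subtree of the twig that contains its top edge. It is attached where the twig is, and its weight lies in $[p]$. Every route $T$ is the edge-disjoint union of $T\cap R$ and at most one piece of each twig. We call these the \emph{pieces of $T$}.

We partition the orders of $R$ into \emph{segments}: maximal downward paths in which every vertex but the last has exactly one child in $R$. The last vertex of a segment is a leaf of $R$ or has at least two children in $R$, so there are at most $2\tau$ segments. A route meets each segment in an initial part. If this part is not the whole segment, then the route contains no trunk vertex below the segment.

\subsection{The Structure of Pareto Optimal Allocations}

A single segment can be handled by a sweep from top to bottom that dispatches each agent at the point where it turns back. With several segments, one agent may turn back in many of them, and the sweeps could meet the agents in conflicting orders. We show that Pareto optimality excludes such conflicts beyond the first
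\[
K=2\tau(p-1)
\]
vertices of each segment. For an allocation with routes $T_1,\dots,T_n$ and a vertex set $S$, let $r_i(S)=|S\cap V(T_i)|$. We write $i\to j$ if some segment $S$ satisfies $K<r_i(S)<r_j(S)$.

\begin{lemma}\label{lem:acyclic}
In every PO allocation, the relation $\to$ is acyclic.
\end{lemma}
\begin{proof}
The relation has no loops. Suppose that $i_1\to i_2\to\dots\to i_t\to i_1$ is a shortest cycle, with indices modulo $t$, and let the segment $S_a$ witness $i_a\to i_{a+1}$. These segments are distinct. Indeed, suppose that $S_a=S_b$ with $a\ne b$ and, by symmetry, $r_{i_a}(S_a)\le r_{i_b}(S_a)$. Then $i_a\to i_{b+1}$, which gives a shorter cycle. In particular, $t\le2\tau$.

Let $P_a$ be the set of pieces of $T_{i_a}$ attached in $S_a$, and let $z_a$ be their total weight. We rotate the cycle so that $z_1$ is the smallest of these numbers. We now choose sets $Q_a\subseteq P_a$ and denote their weights by $x_a$. Put $Q_1=P_1$ and say that $i_1$ \emph{retreats}. For $a=2,\dots,t$, there are two cases.
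\begin{itemize}
\item If $z_a\ge x_{a-1}$, let $Q_a$ be an inclusion-minimal subset of $P_a$ of weight at least $x_{a-1}$.
\item If $z_a<x_{a-1}$, let $Q_a=P_a$ and say that $i_a$ retreats.
\end{itemize}
In both cases $x_a\le x_{a-1}+p-1$. Therefore,
\begin{equation}\label{eq:drift}
x_a\le z_1+K\qquad\text{for all }a\in[t].
\end{equation}

We change all routes on the cycle simultaneously. Agent $i_a$ drops the pieces in $Q_a$ and adds those in $Q_{a-1}$. If it retreats, it also drops its vertices in $S_a$.

The result is a cover. A retreating agent $i_a$ does not reach the end of $S_a$ and has dropped all its pieces attached there, so removing $S_a$ leaves a route. Every agent $i_a$ keeps its part of $S_{a-1}$, because $S_{a-1}\ne S_a$, and this part contains the former part of $i_{a-1}$. Hence the pieces in $Q_{a-1}$ are attached to the new route of $i_a$, and the trunk edges dropped by $i_{a-1}$ remain covered.

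An agent $i_a$ who does not retreat drops weight $x_a\ge x_{a-1}$ and adds at most $x_{a-1}$. One who retreats drops at least $z_a+K+1\ge z_1+K+1$ and, by~\eqref{eq:drift}, adds at most $z_1+K$. So no route becomes heavier, and the route of $i_1$ becomes lighter. By Lemma~\ref{lem:cover}, this contradicts Pareto optimality.
\end{proof}

We deal with the initial vertices of the segments by treating each of them separately. Partition $V(R)$ into \emph{zones} as follows. The hub is a zone, each of the first $K$ vertices of a segment is a zone by itself, and the remaining vertices of a segment, if there are any, form one zone. Each zone is a downward path, and the number of zones is $\zeta\le1+2\tau(K+1)$.

\begin{corollary}\label{cor:order}
In every PO allocation, the agents can be numbered so that $r_i(Z)\le r_j(Z)$ for all $i<j$ and all zones $Z$ with $r_j(Z)>0$.
\end{corollary}
\begin{proof}
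Number the agents so that $i\to j$ implies $i<j$. If $0<r_j(Z)<r_i(Z)$, then $|Z|\ge2$, so $Z$ is a segment $S$ without its first $K$ vertices. Then $K<r_j(S)<r_i(S)$, which gives $j<i$.
\end{proof}

\subsection{The Algorithm}

By Corollary~\ref{cor:order}, all zones can be swept at the same time, with one pointer for each. Once a pointer has passed a piece, the piece lies on the way of every later agent who enters that zone. We therefore need to remember only its weight.

\begin{theorem}\label{thm:alg}
Given $\tau$, $p$, and an instance $\mathcal I$ whose topology has a $(\tau,p)$-trunk, a leximin allocation and a cheapest MMS allocation can be found in time $m^{\Oh{\tau^2p^2}}\cdot|\mathcal I|^{\Oh1}$. For $p=1$, the time is $m^{\Oh{\tau}}\cdot|\mathcal I|^{\Oh1}$. In particular, time $m^{\Oh{\eta^4}}\cdot|\mathcal I|^{\Oh1}$ suffices for topologies of branch index $\eta$.
\end{theorem}
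\begin{proof}
We compute a trunk $R$ by Lemma~\ref{lem:trunk}. A \emph{cutting} of a twig is a list of its pieces whose union is the twig and whose length is at most the number of leaves of the twig. A cutting \emph{at} a trunk vertex $v$ consists of one cutting of each twig attached at $v$. Its \emph{profile} is the vector in $[m]_0^p$ that counts its pieces of each weight. A twig has at most $p$ edges and thus at most $2^{p^2}$ cuttings. By adding the twigs at $v$ one at a time and discarding repeated profiles, we compute all profiles at $v$, each with a cutting that realizes it, in time $m^{\Oh{p^2}}$.

For a zone $Z$, let $Z[r]$ denote its first $r$ vertices. A \emph{state} consists of
\begin{itemize}
\item the number $i\in[n]_0$ of agents dispatched so far,
\item a pointer $r_Z\in[|Z|]_0$ for each zone $Z$,
\item for each zone $Z$ and each $s\in[p]$, the number $b_{Z,s}\in[m]_0$ of pieces of weight $s$ waiting in $Z$, and
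\item the set $\Lambda$ of leaves of $R$ visited so far.
\end{itemize}
In the \emph{initial} state, all numbers are zero and $\Lambda=\emptyset$. In the \emph{final} state, $i=n$, $r_Z=|Z|$ for all $Z$, $b=0$, and $\Lambda$ contains all leaves of $R$. There are two kinds of transitions between states.
\begin{description}
\item[Advance.] Choose a zone $Z$ with $r_Z<|Z|$ and a profile at its $(r_Z+1)$-st vertex. Increase $r_Z$ by one and add the profile to $(b_{Z,1},\dots,b_{Z,p})$.
\item[Dispatch.] If $i<n$, choose a set $\mathcal Y$ of zones such that $\bigcup_{Z\in\mathcal Y}Z[r_Z]$ is the vertex set of a route $U$. Choose an integer vector $x$ with $0\le x\le b$ and $x_{Z,s}=0$ for $Z\notin\mathcal Y$. Increase $i$ by one, subtract $x$ from $b$, and add to $\Lambda$ the leaves of $R$ that lie in $U$. The \emph{charge} of this transition is $\omega(U)+\sum_{Z,s}s\,x_{Z,s}$.
\end{description}
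Every transition increases $i+\sum_Zr_Z$, so the states form an acyclic digraph. A \emph{run} is a path from the initial to the final state.

\begin{claim}\label{cl:sound}
From a run with charges $c_1,\dots,c_n$, one can construct an allocation $\pi$ with $\cost(\pi_i)\le c_i$ for all $i$.
\end{claim}
\begin{claimproof}
We follow the run and keep a multiset of waiting pieces for each zone. An advance inserts the pieces of a cutting with the chosen profile, so all pieces waiting in $Z$ are attached in $Z[r_Z]$. At the $i$-th dispatch, we remove $x_{Z,s}$ waiting pieces of weight $s$ from each zone $Z$ and let $T_i$ be the union of these pieces and $U$. All of them are attached to $U$, so $T_i$ is a route of weight at most $c_i$. In the final state every twig has been cut and no piece is waiting, so the twigs are covered. The condition on $\Lambda$ ensures that the trunk is covered. It remains to apply Lemma~\ref{lem:cover}.
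\end{claimproof}

\begin{claim}\label{cl:complete}
For every PO allocation, some run has the costs of the agents as its charges.
\end{claim}
\begin{claimproof}
Let $T_1,\dots,T_n$ be the routes of the allocation, numbered as in Corollary~\ref{cor:order}. Every piece of $T_i$ contains an order serviced by $i$ and so, by non-wastefulness, a leaf serviced by $i$. Hence the pieces that the routes have in a given twig form a cutting of it. We use these cuttings in all advances.

For $i=1,\dots,n$, we advance every zone $Z$ met by $T_i$ until $r_Z=r_i(Z)$. This is possible because the pointer is currently zero or equal to $r_j(Z)$ for some $j<i$, and hence at most $r_i(Z)$. Now all pieces of $T_i$ are waiting. We dispatch with $\mathcal Y$ being the set of zones met by $T_i$ and with $x$ counting the pieces of $T_i$. Then $U=T_i\cap R$, and the charge is $\omega(T_i)$. Since the routes cover $G$, the last dispatch reaches the final state.
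\end{claimproof}

We process the states in topological order. For each, we store a path from the initial state whose sorted vector of charges is lexicographically smallest. All paths to a state have the same number of charges, and two such vectors are compared at the largest value whose multiplicities in them differ. Adding the same charge to both does not affect the comparison, so one path per state suffices. By Claim~\ref{cl:complete}, the resulting run is at least as good as a leximin allocation, and by Claim~\ref{cl:sound} it yields one.

We now know the MMS-share $q$. We delete all transitions of charge more than $q$ and find a run of minimum total charge. Cheapest MMS allocations are PO, so the two claims show that this run yields one.

There are at most $(n+1)2^\tau(m+1)^{\zeta(p+1)}$ states, each with at most $\zeta(m+1)^p+2^\zeta(m+1)^{\zeta p}$ outgoing transitions. We have $\zeta p=\Oh{\tau^2p^2}$. If $p=1$, then $K=0$ and $\zeta\le2\tau+1$. The last statement follows from Lemma~\ref{lem:trunk}.
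\end{proof}

\section{Topologies of Unbounded Branch Index}

We now show that Theorem~\ref{thm:alg} accounts for all tractable classes that are closed under the following simplifications. Classes are understood to be closed under isomorphism.

\begin{definition}
A class of topologies is \emph{pruning-closed} if it is closed under
\begin{enumerate}
\item[(P1)] contracting an order with at most one child into its parent, and
\item[(P2)] decreasing by one an edge weight that is at least two.
\end{enumerate}
\end{definition}

Operation (P1) deletes a leaf or bypasses an order of degree two, and the surviving edges keep their weights. Any class of unweighted trees closed under topological minors, with the hub allowed anywhere, is pruning-closed.

\subsection{Combs}

A \emph{comb} with $N$ teeth consists of a \emph{spine}, which is a path of $d_1$ unit edges starting at the hub, and $N$ branches called \emph{teeth}. Tooth $j$ is attached to the spine at distance $d_j$ from the hub, where $d_1\ge\dots\ge d_N$. We use three \emph{layouts}:
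\[
d_j=0\ \text{ for all }j,\qquad d_j=1\ \text{ for all }j,\qquad d_j=N+1-j\ \text{ for all }j.
\]
We also use three \emph{shapes} for a tooth of weight $a$: one edge of weight $a$, a path of $a$ unit edges, or a unit edge whose lower end has $a-1$ children joined to it by unit edges. A \emph{comb family} consists of all combs with a fixed layout and a fixed shape, where the number and the weights of the teeth are arbitrary. There are nine such families. Those with the first layout are the weighted stars, the unweighted spiders, and the unweighted trees of depth at most two.

\begin{lemma}\label{lem:ramsey}
A pruning-closed class $\mathcal C$ has unbounded branch index if and only if it contains a comb family.
\end{lemma}
\begin{proof}
Call a member of a comb family \emph{$N$-full} if it has $N$ teeth of weight $N$. Such a comb has index at least $N$, which proves one direction. It can also be pruned to every comb of its family with at most $N$ teeth of weight at most $N$. As there are finitely many families, it suffices to find an $N$-full comb in $\mathcal C$ for every $N\ge2$.

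Call an order \emph{large} if (i) the edge to its parent has weight at least $N$, (ii) it is the first vertex of a downward path on $N$ vertices, or (iii) it has at least $N$ children. If the subtree rooted at an order $v$ has no large order, then it has fewer than $N^N$ vertices, and the branch at $v$ weighs less than $N^{N+1}$. Take $G\in\mathcal C$ with $\bi(G)\ge3N^{N+1}$. It has a set $X$ of $N^{N+1}$ pairwise incomparable orders that are large for the same reason. Let $T$ be the smallest route containing $X$. Its set of leaves is $X$.

Suppose first that some vertex $u$ has at least $N$ children in $T$. We \emph{mark} $u$ and \emph{select} $N$ members of $X$ from the subtrees of distinct children of $u$. Otherwise, some path of $T$ from the hub to a leaf has at least $N+1$ vertices with two or more children in $T$, since $T$ would have at most $N^N$ leaves if not. We mark $N$ of these vertices other than the hub. For each of them, we select a member of $X$ from the subtree of a child that is not on the path. In both cases, the path from the hub to the last marked vertex will become the spine.

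By deleting leaves, we keep only this path, the paths leading from it to the selected orders, and the following vertices below each selected order $v$: none in case (i), a downward path on $N$ vertices starting at $v$ in case (ii), and $N-1$ children in case (iii). Every unmarked order on the future spine now has exactly one child. So does every order strictly between it and a selected order. We remove all these orders by (P1). Finally, we use (P2) to lower the weights of the teeth to $N$ in case (i), and all other edge weights to one. The result is an $N$-full comb.
\end{proof}

One reduction handles all nine families. In \textsc{Unary Bin Packing}, we are given positive integers $a_1,\dots,a_r$ in unary and integers $k,B$ with $\sum_ia_i=kB$. We ask whether the items can be split into $k$ parts of sum $B$ each. This problem is \NP-hard~\cite{GJ} and \Wone-hard with respect to $k$~\cite{JKMS}. The condition on the sum is obtained from the usual formulation by adding items of size one.

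\begin{lemma}\label{lem:combhard}
On every comb family, \textsc{MMS-Share} is \NP-hard, and \Wone-hard with respect to the number of agents. This holds even for unary weights and for instances in which every allocation with maximum cost at most $q$ gives all agents cost exactly $q$.
\end{lemma}
\begin{proof}
Given an instance of \textsc{Unary Bin Packing}, let $n=k$, $N=n+r$, and $q=(n+2)(B+N)$. We take the comb of the family with $N$ teeth in which tooth $j\in[n]$, called an \emph{anchor}, has weight $q-B-d_j$, and tooth $n+i$ has weight $a_i$. Note that $d_j\le N$ for all $j$.

Given a packing, let the route of agent $j$ consist of $d_j$ spine edges, anchor $j$, and the teeth of the $j$-th part. These teeth are attached no deeper than the anchor, so we obtain a cover by routes of weight $q$.

Conversely, consider an allocation with all costs at most $q$, and let $e_1\ge\dots\ge e_n$ be the numbers of spine edges in its routes. If $e_j<d_j$, then at most $j-1$ routes cover the first $j$ anchors. This is impossible, as these anchors weigh at least $jq-j(B+N)>(j-1)q$. Thus $e_j\ge d_j$ for all $j\in[n]$. The teeth have total weight $nq-\sum_{j\in[n]}d_j$, so the costs sum to at least $nq$. It follows that every cost equals $q$ and that no edge of a tooth lies in two routes. Considering top edges, we see that each tooth lies entirely in one route. Two anchors weigh more than $q$, so every route contains exactly one. The route with anchor $j$ has at least $d_j$ spine edges, and hence its other teeth weigh at most $B$. This gives a packing.
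\end{proof}

\subsection{The Dichotomy}

Theorem~\ref{thm:alg} and Lemmas~\ref{lem:ramsey} and~\ref{lem:combhard} together give our main result.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal C$ be a pruning-closed class of topologies.
\begin{enumerate}
\item If the branch index is bounded on $\mathcal C$, then a leximin allocation and a cheapest MMS allocation can be found in polynomial time on $\mathcal C$, even for binary weights. Both are MMS, PO, and non-wasteful.
\item Otherwise, \textsc{MMS-Share} on $\mathcal C$ is \NP-hard, and \Wone-hard with respect to the number of agents, even for unary weights.
\end{enumerate}
\end{theorem}

If the class is closed under contracting arbitrary edges, then we can contract the spine of a comb. For unweighted trees, the two hard families of~\cite{HNW,HS} are then the only obstacles.

\begin{corollary}
Assume $\mathsf{P}\ne\mathsf{NP}$, and let $\mathcal C$ be a class of unweighted topologies closed under edge contraction. An MMS allocation can be found in polynomial time on $\mathcal C$ if and only if $\mathcal C$ omits some spider centered at the hub and some topology of depth at most two.
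\end{corollary}

The dichotomy extends to envy-based fairness. For unweighted instances, Hosseini, Narang, and W\k{a}s~\cite[Theorem~3 and Corollary~1]{HNW} proved that every EF1 and PO allocation is MMS, and that one exists if and only if the costs in a leximin allocation differ by at most one.

\begin{corollary}\label{cor:ef1}
On a pruning-closed class of unweighted topologies, the task of finding an EF1 and PO allocation, or reporting that none exists, is solvable in polynomial time if the branch index is bounded, and is \NP-hard otherwise.
\end{corollary}
\begin{proof}
If the index is bounded, we compute a leximin allocation. If two of its costs differ by more than one, there is no solution. Otherwise it is EF1, because every non-empty bundle contains a leaf, whose removal lowers the cost by at least one.

If the index is unbounded, consider the instances of Lemma~\ref{lem:combhard}. In a yes-instance, an allocation with maximum cost at most $q$ has equal costs and cannot be Pareto improved, so it is EF1 and PO. Thus a report that no solution exists identifies a no-instance. A returned solution is MMS and so reveals the MMS-share.
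\end{proof}

Closure under deleting leaves alone would not suffice for Theorem~\ref{thm:dichotomy}. For each $N$, take an unweighted path from the hub and attach paths of length $N$ at depths $N^2,2N^2,\dots,N^3$. The class of all routes of these trees has unbounded index. In a member of this class, at most two leaves lie below the last attachment point that is present, and one agent can service all other leaves at a cost not exceeding the depth of that point. Hence the MMS-share equals the depth of the tree if $n\ge3$. For $n\le2$, it can be computed in polynomial time by~\cite{HNW}.

\section{Few Trunk Leaves or Light Twigs}

The exponent in Theorem~\ref{thm:alg} depends on $\tau$ and on $p$. We show that the problem is \Wone-hard with respect to either parameter, even if the other equals one. Both reductions use the following standard code.

\begin{lemma}\label{lem:code}
Let $c(a)=a+Ma^2$, and let $a_1,\dots,a_d,b_1,\dots,b_d\in[N]$ with $dN\le M$ satisfy $\sum_ic(a_i)=\sum_ic(b_i)$. If all $b_i$ equal $b$, then all $a_i$ equal $b$. If $d=2$, then $\{a_1,a_2\}=\{b_1,b_2\}$.
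\end{lemma}
\begin{proof}
The number $\sum_ia_i-\sum_ib_i$ is divisible by $M$ and smaller than $M$ in absolute value. Hence $\sum_ia_i=\sum_ib_i$ and $\sum_ia_i^2=\sum_ib_i^2$. In the first case, this gives $\sum_i(a_i-b)^2=0$. In the second, the two pairs have the same sum and the same product.
\end{proof}

\subsection{Caterpillars Joined at the Hub}

A \emph{bouquet of $\tau$ caterpillars} is an unweighted topology formed by $\tau$ paths that start at the hub and are otherwise disjoint, together with leaves adjacent to these paths. The paths form a $(\tau,1)$-trunk.

We use an intermediate problem, which we call \textsc{List Transportation}. The input is a bipartite graph with sides $A$ and $B$ and without isolated vertices. Each vertex $u$ has an integer target $\mu_u\ge0$, where $\sum_{a\in A}\mu_a=\sum_{b\in B}\mu_b=U$, and each edge $e$ has a list $L_e\subseteq[U]_0$. All numbers are given in unary. We ask for values $t_e\in L_e$ such that $\sum_{e\ni u}t_e=\mu_u$ for every vertex $u$.

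\begin{lemma}\label{lem:list}
\textsc{List Transportation} is \Wone-hard with respect to the number $\ell$ of edges. Under the ETH, it cannot be solved in time $f(\ell)\cdot s^{o(\ell/\log\ell)}$ for any computable $f$, where $s$ is the input size.
\end{lemma}
\begin{proof}
Constraint satisfaction with $k$ binary constraints is \Wone-hard with respect to $k$. Under the ETH, it has no algorithm running in time $f(k)\cdot s^{o(k/\log k)}$, by Marx's bound for its special case \textsc{Partitioned Subgraph Isomorphism}~\cite{Marx}. Consider such an instance. We may assume that each constraint involves two distinct variables, that each variable $x$ occurs in $d_x\ge1$ constraints, and that the domains $D_x$ are disjoint subsets of $[N]$. We use the code $c$ with $M=2kN$ and put $C=c(N)$.

The side $A$ consists of the variables and a vertex $a^*$. The side $B$ consists of the constraints and a vertex $b^*$. A variable $x$ has target $d_xC$, a constraint has target $2C$, and $a^*$ and $b^*$ have target $2kC$. The edges and their lists are as follows:
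\begin{align*}
\{x,\gamma\}&:\ \{c(v)\mid v\in D_x\}&&\text{for each constraint $\gamma$ and variable $x$ in it,}\\
\{x,b^*\}&:\ \{d_x(C-c(v))\mid v\in D_x\}&&\text{for each variable $x$,}\\
\{a^*,\gamma\}&:\ \{2C-c(v)-c(w)\mid\gamma\text{ allows }(v,w)\}&&\text{for each constraint $\gamma$,}\\
\{a^*,b^*\}&:\ [2kC]_0.
\end{align*}
There are at most $5k+1$ edges, and the targets on each side sum to $4kC$.

A satisfying assignment $(v_x)$ determines values on the first three kinds of edges. Together with the value $\sum_xd_xc(v_x)$ on $\{a^*,b^*\}$, they meet all targets. Conversely, suppose that all targets are met. By Lemma~\ref{lem:code}, all edges at a variable $x$ encode the same element $v_x$. At a constraint on $x$ and $y$, we get $c(v_x)+c(v_y)=c(v)+c(w)$ for an allowed pair $(v,w)$. The lemma and the disjointness of the domains give $(v_x,v_y)=(v,w)$.
\end{proof}

We represent an edge by a caterpillar shared by two agents. One of them travels to its far end and takes the $t$ deepest side leaves. This saves the other agent $t$ leaves and up to $t$ edges of travel. The leaves are positioned so that the saving is $2t$ exactly when $t$ belongs to the list.

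\begin{theorem}\label{thm:bouquet}
On bouquets of $\tau$ caterpillars with $n\le\tau$ agents, \textsc{MMS-Share} is \Wone-hard with respect to $\tau$. Under the ETH, it cannot be solved on these instances in time $f(\tau)\cdot m^{o(\tau/\log\tau)}$ for any computable $f$.
\end{theorem}
\begin{proof}
Take an instance of \textsc{List Transportation} and identify its edges with $[\ell]$. Put
\[
W=2U+1,\quad X=\ell W+1,\quad z_e=2^eX,\quad Y=1+\sum_{e\in[\ell]}(z_e+W),\quad y_e=2^eY.
\]
For $j\ge0$, let $\lambda_e(j)$ be the largest element of $L_e\cup\{-1\}$ that is at most $j$. For each edge $e$, we attach to the hub a \emph{leg}. It is a path of length $y_e$ with $z_e$ \emph{side leaves}, numbered $0,\dots,z_e-1$. Side leaf $j$ is attached at depth $W-\lambda_e(j)$. These depths are non-increasing in $j$ and lie between $U+1$ and $W+1<y_e$. We define \emph{budgets}
\[
g_a=\sum_{e\ni a}y_e+\mu_a\quad(a\in A),\qquad g_b=\sum_{e\ni b}(z_e+W)-2\mu_b\quad(b\in B),
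\]
and put $q=2\max_ug_u+1$. For each $u\in A\cup B$, we attach to the hub an \emph{anchor}, which is a path of length $q-g_u$. There are $n=|A|+|B|$ agents. The topology is a bouquet of $\tau=\ell+n\le3\ell$ caterpillars and has $2^{\Oh{\ell}}(U+1)$ vertices. By Lemma~\ref{lem:list}, it remains to show that the two instances are equivalent.

Let $(t_e)$ be a solution. We name the agents after the vertices, and agent $u$ covers anchor $u$. For $e=\{a,b\}$ with $a\in A$, agent $a$ covers the path of leg $e$ and the side leaves $j<t_e$, at cost $y_e+t_e$. Agent $b$ covers the other side leaves, at cost $(W-t_e)+(z_e-t_e)$. Each agent $u$ spends exactly $g_u$ in the legs, so all routes have weight $q$.

Conversely, consider an allocation with all costs at most $q$. Every anchor is longer than $q/2$, so each agent services the end of exactly one anchor. We name the agent after that anchor. Then the route of agent $u$ has at most $g_u$ edges in the legs.

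No $b\in B$ reaches the end of a leg, since $g_b<Y$. For $a\in A$, let $E_a$ be the set of legs whose ends are serviced by $a$. As $\mu_a<Y$, we have $\sum_{e\in E_a}2^e\le\sum_{e\ni a}2^e$. The two sides have the same sum over all $a\in A$, so equality holds for each $a$, and $E_a$ is the set of edges at $a$. The remaining budget $\mu_a\le U$ is too small to reach a side leaf of another leg. Let $t_e$ be the number of side leaves of leg $e$ serviced by agents in $A$. Then
\begin{equation}\label{eq:source}
\sum_{e\ni a}t_e\le\mu_a\qquad\text{for all }a\in A.
\end{equation}

In particular, $t_e\le U<z_e$. One of the side leaves $0,\dots,t_e$ of leg $e$ is therefore serviced by an agent in $B$. This agent uses at least $W-\lambda_e(t_e)\ge W-t_e$ edges of the path. Consequently, the agents in $B$ together spend at least $z_e+W-2t_e$ in leg $e$. Equality requires that $t_e\in L_e$ and that only one of them enters the leg. Summing over the legs and using~\eqref{eq:source}, we see that they spend at least
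\[
\sum_{e\in[\ell]}(z_e+W)-2U=\sum_{b\in B}g_b.
\]
Hence all these inequalities are tight. That is, \eqref{eq:source} holds with equality, $t_e\in L_e$ for all $e$, every leg is entered by exactly one agent in $B$, and every $b\in B$ spends exactly $g_b$. If $E_b$ is the set of legs entered by $b$, the last fact reads
\[
X\sum_{e\in E_b}2^e+\sum_{e\in E_b}(W-2t_e)=X\sum_{e\ni b}2^e+\Bigl(\sum_{e\ni b}W-2\mu_b\Bigr).
\]
On each side, the second term lies between $0$ and $\ell W<X$. Thus $E_b$ is the set of edges at $b$, and then $\sum_{e\ni b}t_e=\mu_b$. So $(t_e)$ is a solution.
\end{proof}

By Lemma~\ref{lem:trunk}, a bouquet of $\tau$ caterpillars has index at most $\tau$. Hence \textsc{MMS-Share} is \Wone-hard even with respect to the branch index and the number of agents combined.

\subsection{One Path with Short Hairs}

Our last reduction uses a trunk that is a single path starting at the hub. Its twigs are pendant paths, which we call \emph{hairs}. The position of a hair acts as a deadline: if the agents are listed from the one who travels farthest, then only an initial part of the list can service it.

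\begin{theorem}\label{thm:hairs}
\textsc{MMS-Share} is \Wone-hard with respect to $p$ on unweighted topologies that consist of one path starting at the hub and hairs of length at most $p$ attached to it.
\end{theorem}
\begin{proof}
We reduce from \textsc{Unary Bin Packing} with items $a_1,\dots,a_r$ and $k\ge2$ bins of capacity $B$. The items are too large to be hairs. We first express the problem in terms of small tokens and then turn the tokens into hairs.

\emph{Tokens.} We call the elements of $[k]$ \emph{colors}, use the code $c$ with $M=2k$, and put $C=c(k)$ and $S=\sum_{j\in[k]}c(j)$. There are $n=2kB$ \emph{stages} $1,\dots,n$, divided into consecutive \emph{blocks} of lengths $2a_1,\dots,2a_r$.

Any two consecutive stages $t,t+1$ of a block share a \emph{link}, which has kind~$1$ if $t$ is odd and kind~$2$ if $t$ is even. The first and the last stage of a block share a further link of kind~$3$. Thus every link joins an odd and an even stage, and every stage has two links of different kinds. Links of the same kind span disjoint intervals of stages. A link holds one \emph{token} of each color $j$, with \emph{value} $c(j)$. The \emph{deadline} of these tokens is the later stage of the link.

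There are also two \emph{stores}, of kinds $4$ and $5$. Each holds $B$ tokens of every color, with deadline $n$. A token of color $j$ has value $2C-2c(j)$ in the first store and $2c(j)$ in the second. Every token has the kind of its link or store.

A distribution of all tokens among the stages is \emph{proper} if
\begin{itemize}
\item every odd stage receives one token from each of its links and one token of kind~$4$, with total value $2C$, and
\item every even stage receives $k-1$ tokens from each of its links and one token of kind~$5$, with total value $2S$.
\end{itemize}

\begin{claim}\label{cl:proper}
A proper distribution exists if and only if the items can be packed.
\end{claim}
\begin{claimproof}
Suppose that all stages receive the prescribed numbers of tokens. Give each link the color of the token that goes to its odd stage. Consider a stage whose links have colors $j,j'$ and whose store token has color $j''$. For either parity, the condition on its total value says that $c(j)+c(j')=2c(j'')$. By Lemma~\ref{lem:code}, this is equivalent to $j=j'=j''$. So the distribution is proper exactly when, in each block, all links and store tokens have one color. Block $i$ takes $a_i$ tokens from each store, and each store has $B$ tokens of every color. Thus the possible colorings of the blocks are exactly the packings.
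\end{claimproof}

\emph{Weights.} Let $\beta=2k$ and $p=(2C+1)\beta^7=\Oh{k^{10}}$. A token of kind $\kappa$ and value $x$ gets weight $1+\beta^\kappa+x\beta^6$, which is less than $p/\beta$. Let $\nu_{t,\kappa}$ be the number of tokens of kind $\kappa$ prescribed for stage $t$, let $\nu_t=\sum_\kappa\nu_{t,\kappa}<\beta$, and let $x_t\le\beta C$ be the prescribed total value. The prescribed total weight is
\[
\rho_t=\nu_t+\sum_{\kappa=1}^5\nu_{t,\kappa}\beta^\kappa+x_t\beta^6<p.
\]
There are $\sum_t\nu_{t,\kappa}$ tokens of kind $\kappa$, and the values of all tokens sum to $2kBS+2kBC=\sum_tx_t$. Hence the tokens have total weight $\sum_t\rho_t$.

For each $t\in[n]$, we add $n+t$ \emph{fillers} of weight $p$ and deadline $t$, and we put $g_t=(n+t)p+\rho_t$. Then $g_1<\dots<g_n$. Tokens and fillers are called \emph{objects}, and their total weight is $\sum_tg_t$.

\emph{The topology.} Let $q=g_n$, and take a path of length $q-g_1$ from the hub. An object of weight $w$ and deadline $t$ becomes a hair of length $w$ attached at depth $q-g_t$. There are $n$ agents. The construction takes polynomial time.

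For a set $O$ of objects, let $\delta(O)$ be its earliest deadline, with $\delta(\emptyset)=n$. Servicing the ends of the corresponding hairs costs $q-g_{\delta(O)}$ plus the weight of $O$. Therefore, the MMS-share is at most $q$ if and only if the objects can be partitioned into sets $O_1,\dots,O_n$ such that each $O_t$ weighs at most $g_{\delta(O_t)}$.

Given a proper distribution, let $O_t$ consist of the tokens of stage $t$ and the fillers with deadline $t$. It has weight $g_t$ and earliest deadline $t$, as required.

Conversely, take such a partition with $\delta(O_1)\le\dots\le\delta(O_n)$. Suppose that $\delta(O_t)>t$ for some $t$, and take the smallest such $t$. All fillers with deadline at most $t$ lie in $O_1,\dots,O_{t-1}$. However, these sets weigh at most
\[
\sum_{s<t}g_s<\sum_{s\le t}(n+s)p,
\]
which is the weight of those fillers. So $\delta(O_t)\le t$ for all $t$. As the total weight is $\sum_tg_t$, every $O_t$ has weight exactly $g_t$, and $\delta(O_t)=t$.

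The weight of the tokens in $O_t$ is thus congruent to $\rho_t$ modulo $p$. Reducing modulo $\beta$, we see that their number is congruent to $\nu_t$, and hence at least $\nu_t$. There are $\sum_t\nu_t$ tokens in total, so $O_t$ has exactly $\nu_t$ of them. Their weight is then less than $p$ and equals $\rho_t$. Comparing digits in base $\beta$, we find that $O_t$ has $\nu_{t,\kappa}$ tokens of each kind $\kappa$ and that their values sum to $x_t$.

We give the tokens of $O_t$ to stage $t$. It remains to check that link tokens go to the stages of their own link. Fix a kind $\kappa\le3$ and consider its links in the order of their intervals. Since $\delta(O_t)=t$, no token goes to a stage after its deadline. So the tokens of a link go to its own stages or to stages of earlier links of kind $\kappa$. By induction, the latter already receive all their tokens of kind $\kappa$ from their own links. Hence the distribution is proper, and Claim~\ref{cl:proper} completes the proof.
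\end{proof}

\section{Concluding Remarks}

On pruning-closed classes of trees, the only source of \NP-hardness for MMS is the presence of many disjoint heavy branches. Asking in addition for Pareto optimality, leximin optimality, or minimum total cost among MMS allocations does not move the boundary of polynomial-time solvability.

Three questions remain. For branch index $\eta$, we achieve the exponent $\Oh{\eta^4}$ and exclude $o(\eta/\log\eta)$ under the ETH, and we do not know the right order of growth. It would also be useful to classify weighted trees with few distinct but large weights, where the rounding error in Lemma~\ref{lem:acyclic} is no longer bounded. Finally, in networks with cycles an agent has a choice of paths to an order, and a classification there appears to need a different exchange argument.

\end{document}
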